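# Ranking Switching Strategies Without Knowing the Teachers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A two-state automaton is advised by $n$ independent teachers who agree on which of its two actions is better. It may use any Boolean function of their responses to decide when to switch. We ask which of these strategies can be ranked in expedience without further knowledge of the teachers. Exact combinatorial conditions are found for a monotone strategy to rank above, or below, a given threshold strategy. A chain of successively more expedient, deterministic, nonconstant monotone strategies has at most $n$ members. Every chain of that length is a flag of matroids, and there are $2^{\Theta(2^n/n)}$ such chains. The ranking is unchanged by Krinskii memory of any depth, but under Tsetlin memory of depth three or more no two of these strategies remain comparable.**

## I. INTRODUCTION

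Koditschek and Narendra [1] placed a fixed structure automaton in front of $n$ teachers and let it switch actions whenever enough of them disapproved. They showed that raising the required number of penalties makes the automaton more expedient, whatever the characteristics of the teachers may be. A designer who knows only that the teachers agree on the better action thus has a ladder with $n$ rungs. Each step up is sure to improve accuracy, and each makes switching rarer. Later work on multi-teacher environments turned largely to variable structure schemes [2], [3].

Counting penalties is only one way to interpret the responses. The automaton could give a teacher a veto, weight the votes, or take a majority of majorities. Which of these strategies are sure to be better, or worse, than a given threshold? Among so many strategies, is there a ladder with more than $n$ rungs, and hence a finer guaranteed trade of speed for accuracy? If not, is the threshold ladder the only one of full length? Does the ranking persist when the automaton has memory?

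We answer these questions for deterministic strategies and independent teachers. Two integers attached to a monotone strategy decide all of its comparisons with thresholds. No ladder has more than $n$ rungs. A ladder with $n$ rungs must consist of matroids, and the number of such ladders is doubly exponential. The ranking survives Krinskii memory and disappears entirely under Tsetlin memory of depth at least three.

The closest earlier results belong to reliability theory. There the same comparison appears as the hazard rate ordering of two coherent systems for all choices of independent component lifetimes. Boland, El-Neweihi, and Proschan [4] and Hu and He [5] compare $k$-out-of-$n$ systems with one another, which corresponds to the comparisons of thresholds in [1]. Navarro *et al.* [6] reduce the general comparison to the monotonicity of a ratio of polynomials, and Navarro and del Águila [7] settle it for systems with at most three components. Our criteria determine, for every $n$ and $k$, all systems on the same components that are comparable in this sense with the $k$-out-of-$n$ system. We know of no earlier criterion of this generality, and of no earlier study of the chains of this ordering.

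The appearance of matroids has a precedent in Wagner's theorem [8] that a strong negative correlation property forces a set system to be a delta-matroid. Our hypothesis is different, since it concerns only the length of a chain. Negative correlation results for sparse paving matroids, which occur in Section IV-D, are given in [9] and, in a special case, [10].

## II. THE PROBLEM

Let $N=\{1,\dots,n\}$ be the set of teachers. The automaton has two actions, $\alpha$ and $\bar\alpha$. Teacher $i$ penalizes them with probabilities $c_i$ and $\bar c_i$, independently of the other teachers and of the past. We assume only the agreement postulate

$$0<\bar c_i<c_i<1,\qquad i\in N, \tag{1}$$

so that $\bar\alpha$ is the correct action. The phrase "for all teachers" will mean for all $c,\bar c$ satisfying (1).

An input is identified with the set $S\subseteq N$ of teachers who give a penalty. A *strategy* is a nonempty family $A$ of subsets of $N$, and the automaton switches exactly when $S\in A$. Put

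$$h_A(x)=\sum_{S\in A}\ \prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).$$

The automaton leaves $\alpha$ with probability $h_A(c)$ and leaves $\bar\alpha$ with probability $h_A(\bar c)$. The stationary probability of the correct action is therefore

$$\bar\pi_A=\frac{h_A(c)}{h_A(c)+h_A(\bar c)}. \tag{2}$$

The strategy is *expedient* if $\bar\pi_A>1/2$. We write $A\succeq B$ if $\bar\pi_A\ge\bar\pi_B$ for all teachers, and $A\succ B$ if in addition $A\ne B$.

The *threshold strategies* are

$$T_k=\{S\subseteq N:|S|\ge k\},\qquad 0\le k\le n.$$

For $k\geq 1$, $T_k$ is the strategy $\mathscr S_{n,k-1}$ of [1], while $T_0$ switches on every input. A strategy is *monotone* if it is closed under taking supersets, and *admissible* if it is monotone and different from $T_0$.

The admissible strategies are exactly those that are expedient for all teachers (P.1).¹ On them $\succeq$ is a partial order, and $A\succ B$ implies $\bar\pi_A>\bar\pi_B$ for all teachers. A *ladder* is a chain

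$$A_1\prec A_2\prec\cdots\prec A_m$$

of admissible strategies, which we call its *rungs*. The central result of [1] says that $T_1,\dots,T_n$ is a ladder.

¹ P.1, P.2, … and C.1 refer to the propositions and the corollary in the Appendix, where the proofs are given.

## III. THE THREE-TEACHER ENVIRONMENT

Three teachers are enough to show what matters. The comparisons in this case are known [7], and we use them to introduce the general criteria.

### A. Two Strategies

Suppose the automaton switches when teacher 1 and at least one other teacher disapprove. With $v=x_2+x_3-x_2x_3$, this strategy has

$$\frac{h_A(x)}{h_{T_1}(x)}=\frac{1}{1/x_1+1/v-1}.$$

The ratio increases in every variable, so $A\succ T_1$ by (2).

Suppose instead that it switches when teachers 1 and 2 both disapprove. This rule is stricter still, but the ratio $x_1x_2/h_{T_1}(x)$ decreases in $x_3$. If teacher 3 is the only informative one, $T_1$ does better. Thus switching on fewer inputs does not guarantee an improvement.

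### B. Removable and Decisive Teachers

For a monotone strategy $A$, with any number of teachers, define

$$R_A(S)=\{j\in S: S\setminus\{j\}\in A\}\qquad (S\in A),$$

$$I_A(S)=\{j\notin S: S\cup\{j\}\in A\}\qquad (S\notin A).$$

A teacher in $R_A(S)$ is *removable*: the switch would still occur without that teacher's penalty. A teacher in $I_A(S)$ is *decisive*: that teacher's penalty would bring about a switch.

Let $\sigma(A)$ be the least size of a nonempty set $R_A(S)$, and let $\delta(A)$ be the least size of a nonempty set $I_A(S)$. A minimum over no sets is $\infty$. Up to relabeling, three teachers admit the following eight admissible strategies.

| Switch on penalties from | $\sigma$ | $\delta$ | $k\geq1$ with $A\succeq T_k$ | $k$ with $T_k\succeq A$ |
|---|---|---|---|---|
| any one | 2 | 3 | 1 | 1, 2, 3 |
| 1 or 2 | 1 | 2 | none | 2, 3 |
| 1 | 1 | 1 | none | 3 |
| 1 or (2 and 3) | 1 | 1 | none | 3 |
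| any two | 3 | 2 | 1, 2 | 2, 3 |
| 1 and (2 or 3) | 2 | 1 | 1 | 3 |
| 1 and 2 | 1 | 1 | none | 3 |
| all three | $\infty$ | 1 | 1, 2, 3 | 3 |

The fourth column depends only on $\sigma$, and the fifth only on $\delta$. The same is true for every $n$.

## IV. THE $n$-TEACHER ENVIRONMENT

### A. Comparison with Threshold Strategies

For every monotone strategy $A$ and every $1\le k\le n$, P.3 and P.4 show that

$$A\succeq T_k\iff \sigma(A)>k, \tag{3}$$

$$T_k\succeq A\iff \delta(A)>n-k. \tag{4}$$

So a strategy is sure to do at least as well as $T_k$ exactly when every input with a removable penalty has at least $k+1$ of them. It is sure to do no better exactly when every input with a decisive teacher has at least $n-k+1$ of them. Each condition replaces a system of polynomial inequalities in $n-1$ real variables by an inspection of the switching table.

For example, divide nine teachers into three committees of three, and switch when a majority disapproves in a majority of the committees. Then $\sigma=1$ and $\delta=2$. Among $T_1,\dots,T_9$, this strategy is comparable only with $T_8$ and $T_9$.

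For another example, let the teachers be the edges of a connected graph containing a cycle, and switch when the disapproving edges connect all the vertices. Then $\sigma$ is the girth of the graph and $\delta$ is its edge connectivity.

### B. Adding Teachers

Suppose that the threshold $k$ has been in use on a set $W$ of teachers and that new teachers become available. C.1 identifies all monotone strategies on the enlarged set that can never do worse than the old one. They are those in which every switching input has either no removable teacher in $W$ or at least $k+1$ of them.

With one new teacher and a new threshold $l\le|W|$, the least nonzero number of removable teachers in $W$ is $l$. The condition becomes $l>k$, which is Proposition 4 of [1].

### C. Length of a Ladder and Convergence Rate

By P.2, every guaranteed improvement raises the least number of penalties that can cause a switch. Hence no ladder has more than $n$ rungs, and the $j$th rung of any ladder is contained in $T_j$ (P.5).

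The second eigenvalue of the automaton is $1-h_A(c)-h_A(\bar c)$. Whenever the teachers are benign enough that $h_{T_j}(c)+h_{T_j}(\bar c)\le1$, it follows that $T_j$ converges at least as fast as the $j$th rung of any other ladder.

### D. The Longest Ladders

We recall some terms from [11], [12]. A monotone family is the family of *spanning sets of a matroid* if its minimal members, the bases, have the exchange property: for bases $X,Y$ and $e\in X\setminus Y$, some $f\in Y\setminus X$ makes $(X\setminus\{e\})\cup\{f\}$ a basis. The rank $\rho(F)$ of a set $F$ is the largest size of its intersection with a basis. Matroids $M_1,\dots,M_n$ on $N$, of ranks $1,\dots,n$, form a *full flag* if

$$\rho_j(F\cup\{e\})-\rho_j(F)$$

is nondecreasing in $j$ for all $F$ and $e$. Equivalently, each matroid is a quotient of the next.

Although no such structure enters the definition of expedience, every ladder with $n$ rungs consists of the spanning sets of a full flag of matroids (P.5).

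The threshold ladder is far from unique. For $1\le k<n$, P.6 finds all monotone $A$ with $T_{k-1}\prec A\prec T_{k+1}$. They are obtained from $T_k$ by ignoring a collection of inputs with exactly $k$ penalties, no two of which have $k-1$ penalties in common. These are precisely the sparse paving matroids of rank $k$. As a consequence, the number $L_n$ of ladders with $n$ rungs satisfies (P.7)

$$\Big(\tfrac12-o(1)\Big)\frac{2^n}{n}\ \le\ \log_2L_n\ \le\ \big(2+o(1)\big)\frac{2^n}{n}. \tag{5}$$

### E. Limits of the Combinatorial Description

Criteria (3) and (4) are found by considering extremely benign teachers. In that limit $A\succeq B$ forces a combinatorial condition: however the teachers are priced, the cheapest member of $A$ contains the cheapest member of $B$ (P.2). The substance of P.3 and P.4 is that this condition is also sufficient when either strategy is a threshold.

For two general strategies it is not sufficient. P.8 gives a counterexample with eleven teachers, which also shows that a full flag of matroids need not be a ladder.

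## V. STOCHASTIC STRATEGIES AND MEMORY

### A. Stochastic Strategies

The bound on the length of a ladder depends on determinism. Let the automaton use $T_{k+1}$ with probability $s$ and $T_k$ otherwise, and put $z=h_{T_{k+1}}/h_{T_k}$. For $s'>s$, the ratio of the two switching probabilities is

$$\frac{1-s'+s'z}{1-s+sz}.$$

This increases with $z$, and hence with every $x_i$. Randomization therefore produces a continuum of rungs.

### B. Memory

Give each action $d$ memory levels [2], and treat the inputs in $A$ as penalties and all others as rewards. A penalty lowers the level by one. At level 1 it moves the automaton to level 1 of the other action. A reward raises the level by one, up to $d$, in the Tsetlin automaton, and raises it directly to $d$ in the Krinskii automaton.

It is asserted in [1, Sec. V-C] that a better composite teacher makes these automata more expedient. This is correct for Krinskii memory, and for Tsetlin memory with $d\le2$, where the order $\succeq$ is unchanged. For Tsetlin memory with $d\ge3$, no admissible strategy is at least as expedient as a different one for all teachers (P.9).

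As an illustration, take $d=3$, $(c_1,\bar c_1)=(0.5,0.1)$, and $(c_2,\bar c_2)=(0.101,0.1)$. Without memory, requiring both penalties instead of the first alone raises the odds of the correct action from $5$ to $5.05$. With Tsetlin memory it lowers them from about $152$ to about $134$.

## VI. CONCLUSION

For a deterministic two-state automaton with independent, agreeing teachers, we have determined every monotone strategy that can be ranked against a threshold without knowledge of the teachers. The threshold ladder is as long as a ladder can be, and at each rung it switches at least as often as any other. It is nevertheless one of doubly exponentially many longest ladders, all of which are flags of matroids.

We have not determined which full flags are ladders, or closed the gap between the constants in (5). An exact combinatorial criterion for comparing two arbitrary strategies also remains to be found.

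## APPENDIX

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The least size of a member of $A$ is denoted $r(A)$.

For a cost vector $w\in[0,\infty)^n$, put

$$w(S)=\sum_{i\in S}w_i,\qquad \phi_A(w)=\min_{S\in A}w(S).$$

Call $w$ *generic* if it is positive and distinct subsets have distinct costs. Generic vectors are dense. For generic $w$, the unique cheapest member of $A$ is denoted $A[w]$. In particular, $T_k[w]$ consists of the $k$ cheapest teachers.

Fix a teacher $i$ and let $V=N-i$. For $j\in V$ put $y_j=x_j/(1-x_j)$, and for a family $\mathcal F$ of subsets of $V$ put $g(\mathcal F)=\sum_{S\in\mathcal F}\prod_{j\in S}y_j$. For monotone $A$ define

$$A^0=\{S\subseteq V:S\in A\},\qquad A'=\{S\subseteq V:S\notin A,\ S+i\in A\}.$$

Then $h_A=\big(g(A^0)+x_i\,g(A')\big)\prod_{j\in V}(1-x_j)$. Hence the derivative of $h_A/h_B$ with respect to $x_i$ has the sign of

$$\Delta_i(A,B)=g(A')\,g(B^0)-g(A^0)\,g(B'). \tag{6}$$

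We shall need the coefficients of (6) when $B=T_k$. In that case $B^0$ consists of the subsets of $V$ with at least $k$ elements, and $B'$ of those with exactly $k-1$. Every monomial has the form $\prod_{j\in D}y_j^2\prod_{j\in U}y_j$ with $D,U\subseteq V$ disjoint. It arises from the pairs of sets $\big(D\cup X,\ D\cup(U\setminus X)\big)$ with $X\subseteq U$. Put

$$\ell=k-|D|,\qquad t=|U|-\ell+1,$$

and call $X\subseteq U$ *live* if $D\cup X\in A$. The coefficient of the monomial is then $|\mathcal P|-|\mathcal Q|$, where

$$
\begin{aligned}
\mathcal P&=\{P\subseteq U:\ |P|<t,\ P\text{ is not live},\ (D\cup P)+i\in A\},\\
\mathcal Q&=\{Q\subseteq U:\ |Q|=t,\ Q\text{ is live}\}.
\end{aligned}
\tag{7}
$$

The first proposition is elementary. Its part i) is the criterion of [6].

***Proposition 1:***

i) $A\succeq B$ if and only if $h_A/h_B$ is nondecreasing in each variable on $(0,1)^n$.

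ii) A strategy is expedient for all teachers if and only if it is admissible.

iii) For monotone strategies, $A\succeq B$ implies $A\subseteq B$, and $A\succ B$ implies $\bar\pi_A>\bar\pi_B$ for all teachers.

*Proof:* By (2), $\bar\pi_A\ge\bar\pi_B$ is equivalent to $(h_A/h_B)(c)\ge(h_A/h_B)(\bar c)$. This and continuity give i).

Suppose the ratio is nondecreasing and takes equal values at one pair $\bar c,c$ satisfying (1). It is then constant on the box between them. Being rational, it is constant everywhere.

Taking $B=T_0$, we see that $A$ is expedient for all teachers exactly when $h_A$ is nondecreasing and nonconstant. Since $h_A$ is affine in each variable and equals the indicator of $A$ at the vertices of the cube, ii) follows.

For monotone strategies the ratio tends to 1 at $(1,\dots,1)$. Thus $A\succeq B$ gives $h_A\le h_B$, and hence $A\subseteq B$. A constant ratio gives $A=B$. This proves iii). ∎

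***Proposition 2:*** Let $A\succeq B$ be monotone. Then $A[w]\supseteq B[w]$ for every generic $w$. If $A\neq B$, the inclusion is strict for every generic $w$, and $r(A)>r(B)$.

*Proof:* For positive $w$, set $x_i=\varepsilon^{w_i}$. As $\varepsilon\downarrow0$,

$$\frac{\log h_A(x)}{\log\varepsilon}\to\phi_A(w).$$

Raising $w$ lowers $x$, and $\log\varepsilon<0$. By P.1, the function $\psi=\phi_A-\phi_B$ is therefore nondecreasing in each variable. This extends by continuity to $[0,\infty)^n$. For $v$ near a generic $w$ we have $\psi(v)=v(A[w])-v(B[w])$, so $B[w]\subseteq A[w]$.

Suppose that $A[w]=B[w]$ for one generic $w$. Then $\psi(\lambda w)=0$ for all $\lambda\ge0$. Every $v\geq0$ lies between $0$ and some $\lambda w$, so $\psi$ vanishes identically. Now $S\in A$ exactly when $\phi_A$ vanishes at the indicator vector of $N\setminus S$, and likewise for $B$. Hence $A=B$.

Finally, for generic $w$ near $(1,\dots,1)$ we have $|A[w]|=r(A)$ and $|B[w]|=r(B)$. ∎

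***Proposition 3:*** For monotone $A$ and $1\le k\le n$, $A\succeq T_k$ if and only if $\sigma(A)>k$.

*Proof:*

i) *Sufficiency:* By P.1 and (6), it is enough to show that $|\mathcal P|\ge|\mathcal Q|$ in (7) for all $i,D,U$. We may assume that $\mathcal Q$ is nonempty. Then $t\le|U|$, so $\ell\ge1$.

For live $X$ define

$$J(X)=X\cap R_A\big((D\cup X)+i\big).$$

The set $R_A((D\cup X)+i)$ contains $i$, so it has at least $k+1$ elements. Discarding $i$ and the elements of $D$ leaves

$$|J(X)|\ge\ell. \tag{8}$$

If $j\in X$ and $X-j$ is also live, then by monotonicity $J(X)$ contains both $j$ and $J(X-j)$. Thus

$$|J(X)|\ge|J(X-j)|+1. \tag{9}$$

Place unit mass on each $Q\in\mathcal Q$ and move it by the following random walk. While the current set $X$ is live, delete an element chosen uniformly from $J(X)$. The walk takes at least one step. It stops at a set $P$ which is not live and which, by the definition of $J$, satisfies $(D\cup P)+i\in A$. Hence it stops in $\mathcal P$.

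Fix $P\in\mathcal P$ and put $s=t-|P|$. Every path ending at $P$ has $s$ steps. By (8) and (9), the numbers of choices along it, read from the last step to the first, are at least $\ell,\ell+1,\dots,\ell+s-1$. Its probability is therefore at most

$$\frac1{\ell(\ell+1)\cdots(\ell+s-1)}.$$

Such a path, including its starting point, is determined by the ordered list of the $s$ deleted elements. These are distinct members of $U\setminus P$, and $|U\setminus P|=\ell+s-1$. So there are at most $\ell(\ell+1)\cdots(\ell+s-1)$ paths.

Each $P$ thus receives mass at most 1. The total mass is $|\mathcal Q|$, so $|\mathcal Q|\le|\mathcal P|$.

ii) *Necessity:* Suppose that $A\succeq T_k$ and that $R=R_A(S)$ has $1\le|R|\le k$. Choose a generic $w$ for which the elements of $R$ are the cheapest teachers and each teacher outside $S$ costs more than $w(S)$. Then $A[w]\subseteq S$, and the inclusion is strict because $R\ne\emptyset$. Any $j\in S\setminus A[w]$ is removable, so it lies in $R$. But P.2 gives $R\subseteq T_k[w]\subseteq A[w]$, a contradiction. ∎

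***Proposition 4:*** For monotone $A$ and $1\le k\le n$, $T_k\succeq A$ if and only if $\delta(A)>n-k$.

*Proof:*

i) *Sufficiency:* It is enough to show that $|\mathcal P|\le|\mathcal Q|$ in (7).

Let $P\in\mathcal P$. The set $I_A(D\cup P)$ contains $i$, so it omits at most $k-1$ teachers. It omits all of $D$, and hence at most $\ell-1$ elements of $U$. Therefore

$$I(P)=U\cap I_A(D\cup P)$$

has at least $t$ elements.

Place unit mass on $P$, and move it by adjoining a uniformly chosen subset of $I(P)$ of size $t-|P|\ge1$. The resulting set is live and has $t$ elements, so it lies in $\mathcal Q$. Each possible result has probability at most

$$\binom{t}{t-|P|}^{-1}=\binom{t}{|P|}^{-1}.$$

Fix $Q\in\mathcal Q$. If $P$ can be moved to $Q$, then $P$ is not live, but $P+j$ is live for every $j\in Q\setminus P$. So $P$ is maximal among the subsets of $Q$ that are not live, and these sets $P$ form an antichain. The LYM inequality [13] states that $\sum\binom{t}{|P|}^{-1}\le1$ over any antichain of subsets of a $t$-element set. Each $Q$ thus receives mass at most 1, and $|\mathcal P|\le|\mathcal Q|$.

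ii) *Necessity:* Suppose that $T_k\succeq A$ and that $I=I_A(S)$ has $1\le|I|\le n-k$. Choose a generic $w$ close to the vector that equals $0$ on $S$, $3$ on $I$, and $2$ elsewhere.

For $j\in I$, the member $S+j$ of $A$ costs about 3. A member of $A$ disjoint from $I$ has at least two elements outside $S$, and so costs at least about 4. Hence $A[w]$ meets $I$.

At least $k$ teachers lie outside $I$, and all of them are cheaper than those in $I$. So $T_k[w]$ is disjoint from $I$. This contradicts P.2. ∎

***Corollary 1:*** Let $W\subseteq N$, $1\le k\le|W|$, and $B=\{S:|S\cap W|\ge k\}$. A monotone $A$ satisfies $A\succeq B$ if and only if, for every $S\in A$, the set $R_A(S)\cap W$ is empty or has more than $k$ elements.

*Proof:* For $Y\subseteq N\setminus W$, let $A_Y=\{S\subseteq W:S\cup Y\in A\}$. The ratio $h_A/h_B$ is always nondecreasing in the variables outside $W$.

As a function of the variables in $W$, it is a convex combination of the ratios $h_{A_Y}/h_B$. Each of these is obtained in the limit as the other variables tend to 0 or 1. Thus $A\succeq B$ exactly when every nonempty $A_Y$ ranks at least as high as the threshold $k$ on $W$. Apply P.3, noting that $R_{A_Y}(S)=R_A(S\cup Y)\cap W$. ∎

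***Proposition 5:*** Let $A_1\prec\cdots\prec A_m$ be a ladder. Then $m\le n$, and $A_j\subseteq T_j$ for each $j$. If $m=n$, the $A_j$ are the families of spanning sets of a full flag of matroids.

*Proof:* By P.2, $1\le r(A_1)<\cdots<r(A_m)\le n$. This gives the first two assertions.

Now let $m=n$. For every generic $w$, the sets $A_1[w],\dots,A_n[w]$ are nonempty and strictly increasing. Hence $|A_j[w]|=j$. Any minimal member of $A_j$ equals $A_j[w]$ for a generic $w$ that makes its elements very cheap. So all minimal members of $A_j$ have $j$ elements.

i) *The cheapest members depend only on the order of the costs:* Fix an ordering of $N$. Let $C$ be the open convex cone of positive vectors that increase strictly along this ordering. Write $\phi_j=\phi_{A_j}$ and $\phi_0=0$.

At each generic $w$, the difference $\phi_j(w)-\phi_{j-1}(w)$ equals one of the coordinates of $w$. By continuity this holds at every $w\in C$. The sets

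$$\{w\in C:\phi_j(w)-\phi_{j-1}(w)=w_e\},\qquad e\in N,$$

therefore cover $C$. They are relatively closed, and they are disjoint because the coordinates of a point of $C$ are distinct. Since $C$ is connected, one of them is all of $C$.

Choose a generic $w^*\in C$ and let $Z_j=A_j[w^*]$. Then $Z_1\subset\cdots\subset Z_n$, each $Z_j$ is a minimal member of $A_j$, and summing the differences gives

$$\phi_j(w)=w(Z_j)\quad\text{for all $w$ in the closure of $C$}. \tag{10}$$

The rest of the proof is the familiar characterization of flag matroids by the greedy algorithm [12], which we include for completeness. If $F$ is an initial segment of the ordering, the indicator vector of $N\setminus F$ lies in the closure of $C$. By (10), $Z_j$ has the largest intersection with $F$ among all minimal members of $A_j$.

ii) *Exchange:* Let $X,Y$ be minimal members of $A_j$, and let $e\in X\setminus Y$. Choose an ordering in which both $X-e$ and $(X-e)\cup Y$ are initial segments. Comparison with $X$ gives $Z_j\supseteq X-e$. Comparison with $Y$ gives $Z_j\subseteq(X-e)\cup Y$. Hence $Z_j=X-e+f$ for some $f\in Y\setminus X$.

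iii) *Flag property:* Given $F$ and $e\notin F$, choose an ordering in which $F$ and $F+e$ are initial segments. Then

$$\rho_j(F+e)-\rho_j(F)=|Z_j\cap\{e\}|,$$

which is nondecreasing in $j$. ∎

Call two $k$-element sets *adjacent* if they have $k-1$ elements in common. The families $T_k\setminus\mathcal H$ in the next proposition are the spanning families of the sparse paving matroids of rank $k$ [14, Lemma 8].

***Proposition 6:*** Let $1\le k<n$. A monotone $A$ satisfies $T_{k-1}\prec A\prec T_{k+1}$ if and only if $A=T_k\setminus\mathcal H$, where $\mathcal H$ is a family of $k$-element sets no two of which are adjacent.

*Proof:* By P.3 and P.4, the relations $T_{k-1}\preceq A\preceq T_{k+1}$ are equivalent to

$$\sigma(A)\ge k,\qquad\delta(A)\ge n-k. \tag{11}$$

For $k=1$, both $T_0\preceq A$ and $\sigma(A)\geq1$ are automatic.

i) *Sufficiency:* A member of $A$ of size $k$ has no removable element. One of size $k+1$ has at least $k$, since at most one of its subsets lies in $\mathcal H$. In a larger member every element is removable.

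A nonmember of size $k$ or $k-1$ has at least $n-k$ decisive teachers, and a smaller one has none. Thus (11) holds. Also $A\ne T_{k\pm1}$, since $A\subseteq T_k$ and $\mathcal H$ cannot contain all $k$-element sets.

ii) *Necessity:* P.1 and P.2 give $T_{k+1}\subseteq A\subseteq T_k$. Put $\mathcal H=T_k\setminus A$, and suppose that adjacent sets $X$ and $X-a+b$ both lie in $\mathcal H$.

Then $X+b$ has at most $k-1$ removable elements, and so by (11) it has none. Likewise $X-a$ has at most $n-k-1$ decisive teachers, and so it has none. Thus $\mathcal H$ contains $X-a'+b$ for all $a'\in X$, and $X-a+b'$ for all $b'\notin X$.

Applying this twice shows that $\mathcal H$ contains every set adjacent to $X$. Each of those sets is itself adjacent to a member of $\mathcal H$, so the argument can be repeated. The adjacency graph is connected, so $\mathcal H$ contains all $k$-element sets. Then $A=T_{k+1}$, a contradiction. ∎

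***Proposition 7:*** The number $L_n$ of ladders with $n$ rungs satisfies (5).

*Proof:*

i) *Lower bound:* Following Graham and Sloane [15], classify the $k$-element sets by the sum of their elements modulo $n$. Adjacent sets lie in different classes, and some class has at least $\binom nk/n$ members. Any subfamily of that class can serve as $\mathcal H$ in P.6.

Make such a choice independently for each odd $k<n$, and keep $T_k$ at all other rungs. By P.3 and P.6 the result is a ladder. Therefore

$$\log_2L_n\ge\frac{2^{n-1}-1}{n}.$$

ii) *Upper bound:* By P.5, $L_n\le\prod_{r=1}^n m_{n,r}$, where $m_{n,r}$ is the number of matroids of rank $r$ on $N$.

We use a bound of Pendavingh and van der Pol [16, Theorem 1 and Lemmas 12 and 13, as combined in the proof of Theorem 16], which builds on [14]. For large $n$, uniformly in $r$, the base-2 logarithm of the number of these matroids with no loops or coloops is at most

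$$\frac2n\binom nr+O\!\left(\frac{\log^2n}{n^2}\binom n{\lfloor n/2\rfloor}\right).$$

The loops and coloops of a general matroid can be chosen in at most $3^n$ ways. Removing them leaves a matroid of rank $r'$ on $n'$ elements, with $\binom{n'}{r'}\le\binom nr$. If $n'\ge n-3\log_2n$, we apply the bound above. Otherwise the logarithm of the number of possibilities is at most $2^{n'}\le2^n/n^3$. Hence, uniformly in $r$,

$$\log_2m_{n,r}\le\frac{2+o(1)}n\binom nr+O\!\left(\frac{2^n\log^2n}{n^{5/2}}\right).$$

Summing over $r$ completes the proof. ∎

The next example is modeled on the spikes used to produce positive correlation in matroids [17].

***Proposition 8:*** For $n=11$ there is a full flag of matroids, with spanning families $A_1,\dots,A_{11}$, such that $A_6[w]\supseteq A_5[w]$ for every generic $w$, but $A_6\not\succeq A_5$.

*Proof:* Divide the teachers into six groups: five pairs and a single teacher $i$. Let $\kappa(S)$ be the number of groups that $S$ meets. Define

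$$\rho_j(S)=\min\{j,\kappa(S)\}\quad(j\le5),\qquad \rho_{j+1}(S)=\min\{|S|,\rho_j(S)+1\}\quad(j\ge5).$$

These are the rank functions of truncations of a partition matroid, followed by elongations of the truncation of rank 5. Whenever adding an element raises $\rho_j$, it also raises $\rho_{j+1}$. So the matroids form a full flag, and their greedy bases $A_j[w]$ are nested. We have

$$A_5=\{S:\kappa(S)\ge5\},\qquad A_6=\{S\in A_5:|S|\ge6\}.$$

Put $y_j=\varepsilon$ for all $j\ne i$. The smallest members of the four families in (6) are as follows.

- In $A_5^0$, one teacher from each pair: $32$ sets of size 5.
- In $A_5'$, one teacher from each of four pairs: $5\cdot16=80$ sets of size 4.
- In $A_6^0$, sets meeting all five pairs and containing one of them: $5\cdot16=80$ sets of size 6.
- In $A_6'$, sets of size 5 meeting five or four pairs: $32+5\cdot4\cdot8=192$ sets.

Hence

$$\Delta_i(A_6,A_5)=(192\cdot32-80\cdot80)\,\varepsilon^{10}+O(\varepsilon^{11})=-256\,\varepsilon^{10}+O(\varepsilon^{11}),$$

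which is negative for small $\varepsilon$. ∎

***Proposition 9:*** Let $A$ and $B$ be admissible, and let the automaton have memory depth $d$.

i) For Krinskii memory with any $d$, and for Tsetlin memory with $d\le2$, $A$ is at least as expedient as $B$ for all teachers if and only if $A\succeq B$.

ii) For Tsetlin memory with $d\ge3$, $A$ is at least as expedient as $B$ for all teachers if and only if $A=B$.

*Proof:* Let $\theta(u)$ be the mean length of a visit to an action whose penalty probability is $u$. The stationary odds of the correct action under $A$ are $\theta(h_A(\bar c))/\theta(h_A(c))$. So $A$ is at least as expedient as $B$ for all teachers exactly when

$$G(x)=\frac{\theta(h_B(x))}{\theta(h_A(x))}$$

is nondecreasing in each variable.

The values of $\theta$ are classical [2]. In the Krinskii automaton a visit either ends at once or continues until $d$ consecutive penalties occur. Thus

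$$\theta(u)=1+(1-u)\sum_{j=1}^du^{-j}=u^{-d}.$$

In the Tsetlin automaton the mean time spent at level 1 is $1/u$. Balancing upward and downward crossings shows that each further level multiplies this by $(1-u)/u$. Thus

$$\theta(u)=\frac1u\sum_{j=0}^{d-1}\Big(\frac{1-u}u\Big)^j=u^{-d}\gamma(u),\qquad \gamma(u)=\sum_{j=0}^{d-1}(1-u)^ju^{d-1-j}.$$

For $d\le2$ we have $\gamma\equiv1$. In all the cases of i), therefore, $G=(h_A/h_B)^d$, and P.1 applies.

For ii), suppose that $G$ is nondecreasing. By continuity this holds on $(0,1]^n$, and $G(1,\dots,1)=1$. Since $\theta$ is strictly decreasing, $G\le1$ gives $h_A\le h_B$, and hence $A\subseteq B$.

If $A\ne B$, some minimal member $S$ of $B$ does not lie in $A$. Choose $i\in S$. Set $x_i=u$, set $x_j=1$ for $j\in S-i$, and set $x_j=\varepsilon$ for $j\notin S$. As $\varepsilon\to0$, we have $h_B\to u$ and $h_A\to0$.

Let $0<u<u'<1$, and regard $h_A$ and $G$ as functions of $u$. Since $h_A$ is affine in $u$ with nonnegative constant term, $h_A(u')/h_A(u)\le u'/u$. Using $\gamma(0)=1$, we obtain

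$$1\le\limsup_{\varepsilon\to0}\frac{G(u')}{G(u)}\le\frac{\theta(u')}{\theta(u)}\Big(\frac{u'}u\Big)^d=\frac{\gamma(u')}{\gamma(u)}.$$

But $\gamma'(0)=2-d<0$, so $\gamma$ is strictly decreasing near 0. This contradiction shows that $A=B$. ∎

## REFERENCES

[1] D. E. Koditschek and K. S. Narendra, "Fixed structure automata in a multi-teacher environment," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, no. 8, pp. 616–624, 1977.

[2] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Englewood Cliffs, NJ: Prentice-Hall, 1989.

[3] N. Baba, *New Topics in Learning Automata Theory and Applications*. Berlin: Springer, 1984.

[4] P. J. Boland, E. El-Neweihi, and F. Proschan, "Applications of the hazard rate ordering in reliability and order statistics," *J. Appl. Probab.*, vol. 31, pp. 180–192, 1994.

[5] T. Hu and F. He, "A note on comparisons of $k$-out-of-$n$ systems with respect to the hazard and reversed hazard rate orders," *Probab. Eng. Inform. Sci.*, vol. 14, pp. 27–32, 2000.

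[6] J. Navarro, Y. del Águila, M. A. Sordo, and A. Suárez-Llorens, "Preservation of stochastic orders under the formation of generalized distorted distributions. Applications to coherent systems," *Methodol. Comput. Appl. Probab.*, vol. 18, pp. 529–545, 2016.

[7] J. Navarro and Y. del Águila, "Stochastic comparisons of distorted distributions, coherent systems and mixtures with ordered components," *Metrika*, vol. 80, pp. 627–648, 2017.

[8] D. G. Wagner, "Negatively correlated random variables and Mason's conjecture," *Ann. Comb.*, vol. 12, pp. 211–239, 2008.

[9] M. Jerrum, "Two remarks concerning balanced matroids," *Combinatorica*, vol. 26, pp. 733–742, 2006.

[10] H. Fang and B. Ma, "Gårding polynomials," arXiv:2604.27755, 2026.

[11] J. Oxley, *Matroid Theory*, 2nd ed. Oxford: Oxford Univ. Press, 2011.

[12] A. V. Borovik, I. M. Gelfand, and N. White, *Coxeter Matroids*. Boston: Birkhäuser, 2003.

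[13] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, p. 299, 1966.

[14] N. Bansal, R. A. Pendavingh, and J. G. van der Pol, "On the number of matroids," *Combinatorica*, vol. 35, pp. 253–277, 2015; arXiv:1206.6270.

[15] R. L. Graham and N. J. A. Sloane, "Lower bounds for constant weight codes," *IEEE Trans. Inform. Theory*, vol. IT-26, pp. 37–43, 1980.

[16] R. Pendavingh and J. van der Pol, "On the number of matroids compared to the number of sparse paving matroids," *Electron. J. Combin.*, vol. 22, no. 2, 2015; arXiv:1411.0935.

[17] J. Huh, B. Schröter, and B. Wang, "Correlation bounds for fields and matroids," *J. Eur. Math. Soc.*, vol. 24, pp. 1335–1351, 2022.
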